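# Optimal $L^q$ Rates of Kernel Regression in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider regression over the unit RKHS ball of a smooth inner-product kernel on the sphere in $\mathbb R^d$, with $n\asymp d^\gamma$ samples. Early-stopped kernel regression attains the minimax exponent under $L^2$ loss, whereas no estimator is uniformly consistent in the supremum norm. We determine what happens in between. For the $L^q$ loss with $2\le q\le d$, and equally for the worst mean squared error over subpopulations of mass $e^{-q}$, we find the minimax rate and the best rate of linear estimators, both up to constant factors. We also construct polynomial-time estimators and prove, under the tensor PCA hypothesis, that their exponent is optimal. The three rates agree for bounded $q$ and can differ polynomially when $q$ is a power of $d$. For $n=d^8$ and $q=\sqrt d$, the minimax, polynomial-time and linear rates are $d^{-7/2}$, $d^{-3}$ and $d^{-5/2}$.

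**Keywords:** kernel regression · high-dimensional statistics · minimax rates · statistical–computational gaps

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent noisy observations of a function $f_\star$, with inputs drawn from the uniform distribution $\rho$ on the unit sphere of $\mathbb R^d$. Assume that $f_\star$ lies in the unit ball $\mathcal B$ of the reproducing kernel Hilbert space (RKHS) of an inner-product kernel. For $n\asymp d^\gamma$, Lu, Zhang, Li, Xu and Lin [1] identified the optimal order of the squared $L^2$ error as

$$r(n)=\max_{k\ge0}\min\{d^{-k},d^k/n\}\asymp d^p/n+d^{-(p+1)},\qquad p=\lfloor\gamma/2\rfloor. \tag{1}$$

They showed that gradient flow stopped at a time of order $\sqrt n$ attains it, up to a logarithm.

A small $L^2$ error leaves room for large errors on rare inputs. The experiments in [1] use kernel sections as targets. A kernel section is within $O(d^{-1/2})$ of a constant in $L^2$, yet it has a peak of height of order one. It is therefore natural to ask how rare a part of the sphere can be while $f_\star$ is still learnable there, and whether kernel methods remain optimal there. We measure the error $h=\hat f-f_\star$ by its $L^q(\rho)$ norm $\|h\|_q$, with $q$ allowed to grow with $d$, or by

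$$\|h\|_{[q]}^2=\sup_{A:\ \rho(A)\ge e^{-q}}\ \frac1{\rho(A)}\int_Ah^2\,d\rho. \tag{2}$$

The sets in (2) include all subpopulations defined by the signs of at most $q$ coordinates.

### 1.1 Related works

The polynomial scaling $n\asymp d^\gamma$ was studied for general square-integrable targets in [2]. The rate (1) has since been sharpened to its exact constant [3], and extended to source conditions [4], to full learning curves of spectral algorithms [5] and to product kernels [6]. These results concern the $L^2$ loss. At the other extreme, [7] studies the curse of dimensionality for learning an RKHS ball in $L^\infty$. We know of no earlier determination of the rates for intermediate $q$.

For fixed $d$, rates in stronger norms are classical [8, 9]. So is the possible suboptimality of linear estimators when the loss has a larger integrability index than the smoothness class [10, 11]. There the cause is spatially localized bumps; here it is low-rank structure inside one eigenspace. Losses of the form (2) appear in distributionally robust learning [12]. General bounds for covariate shift replace $n$ by $n/B$, where $B$ bounds the density ratio [13]. They are uninformative when $B=e^q$ and $q$ is a power of $d$.

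Tensor PCA was introduced in [15]. Its conjectured computational threshold is supported by low-degree calculations [18] and by reductions [19, 20]. Its connection with learning ridge functions is well known [21], but there the target is assumed to have low-dimensional structure. We assume only $f_\star\in\mathcal B$.

Our proofs rest on Latała's moment estimates for Gaussian chaos [14]. We also borrow the semidefinite certificate of [16], the partial trace of [17], and Gaussian cloning as used in [19]. Reductions that lower the order of a tensor are studied in [20].

### 1.2 Our contribution

*The minimax rate for every $q$.* We determine the minimax risk up to constants, uniformly over $2\le q\le d$. One estimator attains it for all $q$. The periodic plateaus of [1] split as $q$ grows, and their period in $\gamma$ changes from two to one at $q=\sqrt d$.

*The rate of kernel methods.* We determine the best risk of estimators that are linear in the responses. For $\gamma>1$, gradient flow attains it at a suitable stopping time. It can exceed the minimax risk by a power of $d$, although the target belongs to the kernel's own unit ball.

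*The rate of efficient estimators.* We give polynomial-time estimators and a matching reduction from tensor PCA. The reduction applies to every estimator that can be evaluated efficiently at a point. This lower bound is conditional and is sharp up to a factor $d^\varepsilon$; all other results are unconditional.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random variable $\xi$, put $\|\xi\|_s=(\mathbb E|\xi|^s)^{1/s}$. The letter $Z$ denotes a tensor with independent $N(0,1)$ entries.

Constants in $\lesssim$ and $\asymp$ may depend on the kernel, the noise level, $\gamma$, $c_1$, $c_2$ and any fixed degree. They never depend on $d$, $n$, $q$ or $f_\star$. All statements are for sufficiently large $d$.

## 2 Preliminaries

We observe $y_i=f_\star(x_i)+\epsilon_i$, where the $x_i\sim\rho$ and $\epsilon_i\sim N(0,\sigma^2)$ are independent and $\sigma>0$ is fixed. The model is that of [1], except that our sphere lies in $\mathbb R^d$ rather than $\mathbb R^{d+1}$.

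**Assumption 1.** $K(x,x')=\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ is a fixed function in $C^\infty[-1,1]$ with all $a_j>0$.

**Assumption 2.** $f_\star\in\mathcal B=\{f:\|f\|_{\mathcal H}\le1\}$, where $\mathcal H$ is the RKHS of $K$.

**Assumption 3.** $c_1d^\gamma\le n\le c_2d^\gamma$ for fixed $\gamma,c_1,c_2>0$, and $2\le q\le d$.

Put $\kappa=\Phi(1)$, so that $|f|\le\sqrt\kappa$ for $f\in\mathcal B$. Let $\mathcal Y_k$ be the space of spherical harmonics of degree $k$, with dimension $N_k$ and projection $P_k$. The $\mathcal Y_k$ are orthogonal in both $L^2$ and $\mathcal H$, and $\|h\|_2^2=\mu_k\|h\|_{\mathcal H}^2$ on $\mathcal Y_k$. For fixed $k$, by [1, Section 3] and [2],

$$\mu_k\asymp d^{-k},\qquad N_k\asymp d^k. \tag{3}$$

We use two standard facts [24]. First, $\|h\|_\infty^2\le N_k\|h\|_2^2$ on $\mathcal Y_k$. Second, by Schur's lemma, a linear map $\mathcal Y_k\to L^2$ that commutes with all rotations is a multiple of the identity.

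Formula (2) defines a rotation-invariant norm. Its definition and Hölder's inequality give

$$\|h\|_2\le\|h\|_{[q]}\le e\|h\|_q,\qquad \rho\big(|h|>\|h\|_{[q]}\big)\le e^{-q}. \tag{4}$$

Let $\mathcal R_q(\hat f)=\sup_{f_\star\in\mathcal B}\mathbb E\|\hat f-f_\star\|_q^2$, and define $\mathcal R_{[q]}$ in the same way. We prove lower bounds for $\mathcal R_{[q]}$ and upper bounds for $\mathcal R_q$. By (4), each bound then holds for both.

Estimators may use a random seed independent of the sample. An estimator is *linear* if $\hat f=\sum_iy_iw_i$, where the functions $w_i$ depend only on the inputs and the seed. This covers ridge regression, interpolation and gradient flow with any kernel, provided that tuning does not use the responses. With $K_x=K(x,\cdot)$ and $\hat\Sigma=n^{-1}\sum_iK_{x_i}\otimes K_{x_i}$, gradient flow stopped at time $t$ is

$$f_t=\varphi_t(\hat\Sigma)\,\frac1n\sum_iy_iK_{x_i},\qquad\varphi_t(s)=\frac{1-e^{-ts}}s. \tag{5}$$

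An estimator is *efficient* if $\hat f(x)$ can be computed from the sample, the seed and $x$ in time polynomial in $d$. We work with real arithmetic and allow Gaussian sampling and matrix decompositions.

**Hypothesis T (tensor PCA).** Fix an odd $\ell\ge3$ and $\delta>0$, and let $v\sim\rho$. No polynomial-time test distinguishes $Y=Z$ from $Y=d^{\ell/4-\delta}v^{\otimes\ell}+Z$ with both error probabilities tending to zero.

## 3 Main results: optimal rates between $L^2$ and $L^\infty$

Define

$$\psi_{\rm stat}=\frac1n+\max_{1\le j\le k}\psi_{k,j},\qquad\psi_{k,j}=q^j\min\Big\{d^{-k},\frac{d^{k-j+1}}n\Big\}, \tag{6}$$

$$\psi_{\rm lin}=\frac1n+\max_{k\ge1}\min\Big\{\Big(\frac qd\Big)^k,\frac{qd^k}n\Big\}, \tag{7}$$

$$\psi_{\rm poly}=\psi_{\rm stat}+\max_{k\ge3}\chi_k,\qquad\chi_k=\min\Big\{\Big(\frac qd\Big)^k,\frac{q^kd^{k/2}}n,\frac{q^2d^{k-1}}n\Big\}. \tag{8}$$

The maximum in (6) is over both $j$ and $k$. Since $q\le d$, we have $\psi_{\rm stat}\le\psi_{\rm poly}\le2\psi_{\rm lin}$. We begin with the lower bounds.

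**Theorem 3.1.** *Under Assumptions 1–3, the following hold.*

*(i) Every estimator satisfies $\mathcal R_{[q]}(\hat f)\gtrsim\psi_{\rm stat}$.*

*(ii) Every linear estimator satisfies $\mathcal R_{[q]}(\hat f)\gtrsim\psi_{\rm lin}$.*

*(iii) Let $n=\lceil d^\gamma\rceil$ and $q=d^\alpha$, with $\alpha\in(0,1)$ and $\varepsilon>0$ fixed. Under Hypothesis T, no efficient estimator satisfies $\mathcal R_{[q]}(\hat f)\le d^{-\varepsilon}\psi_{\rm poly}$ for all large $d$.*

Each of the three rates is attained.

**Theorem 3.2.** *Under Assumptions 1–3, the following hold.*

*(i) There is an estimator, not depending on $q$, with $\mathcal R_q(\hat f)\lesssim\psi_{\rm stat}$.*

*(ii) There is a linear estimator with $\mathcal R_q(\hat f)\lesssim\psi_{\rm lin}$. If $\gamma>1$, one may take gradient flow (5) with $t=d^{m+1/4}$. Here $m$ is the largest $k\ge1$ with $qd^k/n\le(q/d)^k$, and $m=0$ if there is none.*

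*(iii) There is an efficient estimator with $\mathcal R_q(\hat f)\lesssim\psi_{\rm poly}$.*

**Remark 3.3.** For bounded $q$, all three rates are of order $r(n)$. At $q=d$ they are of order one. By monotonicity, the minimax risk is also of order one for $d\le q\le\infty$, so the theorems cover the whole range from $L^2$ to $L^\infty$.

## 4 Bounds for a single harmonic block

The first lemma removes all but finitely many degrees.

**Lemma 4.1.** *For $h\in\mathcal Y_k$, $\|h\|_q\le q^{k/2}\|h\|_2$. For fixed $m\ge0$ and $f\in\mathcal H$,*
$$\|P_{>m}f\|_q^2\lesssim(q/d)^{m+1}\|f\|_{\mathcal H}^2.$$

Now fix $k\ge1$. Let $\mathcal T_k\subset(\mathbb R^d)^{\otimes k}$ be the space of symmetric traceless tensors and $\Pi$ the orthogonal projection onto it. The map $T\mapsto h_T$, with $h_T(x)=\langle T,x^{\otimes k}\rangle$, identifies $\mathcal T_k$ with $\mathcal Y_k$. Moreover,

$$\|h_T\|_2^2=\omega_k\|T\|_F^2,\qquad\omega_k=\frac{k!}{d(d+2)\cdots(d+2k-2)},\qquad\|h_T\|_{\mathcal H}\asymp\|T\|_F. \tag{9}$$

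For a partition $\mathcal P=\{I_1,\dots,I_j\}$ of $\{1,\dots,k\}$, write $|\mathcal P|=j$ and

$$\|A\|_{\mathcal P}=\sup\big\{\langle A,U_1\otimes\cdots\otimes U_j\rangle:\ U_l\in(\mathbb R^d)^{\otimes I_l},\ \|U_l\|_F\le1\big\}.$$

Merging parts of $\mathcal P$ can only increase this norm. In particular, $\|A\|_{\mathcal P}\le\|A\|_F$. The next lemma transfers Latała's theorem to the sphere.

**Lemma 4.2.** *For $T\in\mathcal T_k$,*
$$\|h_T\|_{[q]}^2\asymp\|h_T\|_q^2\asymp d^{-k}\max_{\mathcal P}q^{|\mathcal P|}\|T\|_{\mathcal P}^2.$$

Write $P_kf_\star=h_T$. By (9), $\|T\|_F\le C_0$ for a constant $C_0$. An unbiased estimate of $T$, its error and its noise level are

$$\tilde T=\frac1{n\omega_k}\sum_iy_i\,\Pi x_i^{\otimes k},\qquad W=\tilde T-T,\qquad\eta^2=\frac{d^k}n. \tag{10}$$

**Lemma 4.3.** *If $n\ge d^{k+1}$, then $\|\nu(W)\|_s\lesssim\eta\|\nu(Z)\|_s$, uniformly over all seminorms $\nu$ on $(\mathbb R^d)^{\otimes k}$ and all $2\le s\le d$.*

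The regression problem thus becomes that of denoising a tensor of bounded Frobenius norm in all partition norms at once.

**Theorem 4.4.** *Let $n\ge d^{k+1}$. For each bound below, there is an estimator $\hat h$ such that $\sup_{f_\star\in\mathcal B}\mathbb E\|\hat h-P_kf_\star\|_q^2$ is at most a constant times that bound.*

*(a) $qd^k/n$, with $\hat h$ linear and efficient.*

*(b) $\max_{j\le k}\psi_{k,j}$, with $\hat h$ not depending on $q$.*

*(c) $\max_{j\le k}\psi_{k,j}+q^kd^{k/2}/n$, with $\hat h$ efficient.*

*(d) $qd^{-k}+q^2d^{k-1}/n$, for $k\ge2$, with $\hat h$ efficient.*

Estimator (b) projects $\tilde T$ onto a Frobenius ball in a weighted maximum of the partition norms. Estimator (c) replaces these norms by computable relaxations. Estimator (d) works at prediction time. It contracts $\tilde T$ with noisy copies of the query point, one index at a time, and thresholds singular values before each contraction.

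## 5 Kernel Regression under $L^q$ Loss: Interpretation and Comparison

### 5.1 Plateaus of the minimax rate

Let $\gamma\ge2$. Since $\psi_{k+1,j+2}=(q^2/d)\psi_{k,j}$, the maximum in (6) occurs at $j\in\{1,2\}$ when $q\le\sqrt d$, and at $j=k$ when $q\ge\sqrt d$. Therefore

$$\psi_{\rm stat}\asymp\begin{cases}q\,r(n)+q^2r(nd),&q\le\sqrt d,\\[2pt](q/d)^{\lfloor\gamma\rfloor}+q^{\lfloor\gamma\rfloor-1}d/n,&q\ge\sqrt d.\end{cases}$$

Write $q=d^\alpha$ and $\psi\asymp d^{-\zeta}$. Under $L^2$ loss, the exponent is constant for $\gamma\in[2p+1,2p+2]$ [1]. For $0<\alpha\le1/2$, this plateau splits into $[2p+1-\alpha,2p+1]$ and $[2p+1+\alpha,2p+2]$. For $\alpha\ge1/2$, a plateau of length $\alpha$ ends at every integer.

### 5.2 Comparison of the three rates

The rates agree for $\gamma\le3$. For $q=\sqrt d$, the following exponents show that each possible pattern of separation occurs.

| $\gamma$ | $L^2$ exponent | $\zeta_{\rm stat}$ | $\zeta_{\rm poly}$ | $\zeta_{\rm lin}$ |
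|---|---|---|---|---|
| 3 | 2 | 1 | 1 | 1 |
| 3.5 | 2 | 1.5 | 1.5 | 1 |
| 4.5 | 2.5 | 2 | 1.5 | 1.5 |
| 4.75 | 2.75 | 2 | 1.75 | 1.5 |
| 8 | 4 | 3.5 | 3 | 2.5 |

The gaps persist as powers of $n$. As $\gamma\to\infty$, the exponents $\zeta/\gamma$ have these limits.

| | $\alpha\le1/4$ | $1/4\le\alpha\le1/2$ | $\alpha\ge1/2$ |
|---|---|---|---|
| minimax | $1/2$ | $1/2$ | $1-\alpha$ |
| efficient | $1/2$ | $2(1-\alpha)/3$ | $(1-\alpha)/(2-\alpha)$ |
| linear | $(1-\alpha)/(2-\alpha)$ | $(1-\alpha)/(2-\alpha)$ | $(1-\alpha)/(2-\alpha)$ |

Lemma 4.2 explains the separation. On $\mathcal Y_k$, the ratio $\|h\|_q/\|h\|_2$ ranges from order $\sqrt q$ for diffuse tensors to order $q^{k/2}$ for nearly rank-one tensors. A good estimator keeps the second kind and discards the first. A rotation-equivariant linear estimator treats both alike.

**Remark 5.1.** A stopping time $t\asymp\sqrt n$ need not be optimal even among linear estimators. For deterministic $t$, Schur's lemma shows that $f_\star\mapsto\mathbb Ef_t$ multiplies $\mathcal Y_{p+1}$ by a scalar. This scalar is at most $t\mu_{p+1}=o(1)$, because $1-e^{-ts}\le ts$. Jensen's inequality and Lemma 4.2 give $\mathcal R_{[q]}(f_t)\gtrsim(q/d)^{p+1}$. For $\gamma=5.5$ and $q=\sqrt d$, this is $d^{-3/2}$, while $\psi_{\rm lin}\asymp d^{-2}$.

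## 6 Conclusion and Future Work

The optimality of early stopping over an RKHS ball in large dimensions depends on the loss. When accuracy is required on subpopulations of mass $\exp(-d^\alpha)$, nonlinear estimators can gain a power of $d$. Under Hypothesis T, efficient estimators may obtain all, part or none of that gain, depending on $\gamma$ and $\alpha$. Exact constants, non-uniform designs and the removal of the factor $d^\varepsilon$ in Theorem 3.1(iii) remain open.

# Supplement

## A Proof of Theorems in Section 3

Let $M$ be the largest $k\ge1$ with $d^{k+1}\le n$, and $M=0$ if there is none. Then $M\le\gamma$. For $k>M$ we have $\psi_{k,k}=(q/d)^k$, and every term of degree $k$ in (6)–(8) is at most $(q/d)^k$. Hence only degrees $k\le M+1$ matter, and $(q/d)^{M+1}\le\psi_{\rm stat}$.

For $1\le k\le M$, put $\phi_i=\omega_k^{-1/2}\Pi x_i^{\otimes k}$ and $\hat S=n^{-1}\sum_i\phi_i\otimes\phi_i$. By (9) and rotation invariance, $\mathbb E\hat S=\Pi$ and $\|\phi_i\|_F^2=N_k$. Lemma C.1 gives

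$$\mathbb P(\|\hat S\|\le2)\to1,\qquad(\mathbb E\|\hat S\|^d)^{1/d}\lesssim1. \tag{11}$$

Let $\mathbf H$ be the matrix with rows $\Pi x_i^{\otimes k}$. Then $\|\mathbf H\|^2=n\omega_k\|\hat S\|$.

### A.1 Proof of Theorem 3.1

**Proof of (i).** Testing between the constant functions $\pm\sigma/(2\sqrt n)$ gives the term $1/n$.

Fix $1\le j\le k\le M+1$. Choose disjoint sets of coordinates $B_1,\dots,B_k$, with $|B_l|=1$ for $l<j$ and $|B_l|=\lfloor d/k\rfloor$ for $l\ge j$. Let $A$ be supported on $B_1\times\dots\times B_k$, and let $T$ be its symmetrization. Then $T\in\mathcal T_k$ and $\langle T,A\rangle=\|T\|_F^2=\|A\|_F^2/k!$.

The tensor $A$ factors along $\mathcal P=\{\{1\},\dots,\{j-1\},\{j,\dots,k\}\}$, so $\|T\|_{\mathcal P}\ge\|T\|_F/\sqrt{k!}$. The resulting functions $h_T$ form a subspace $V\subset\mathcal Y_k$ of dimension $J\asymp d^{k-j+1}$. By Lemma 4.2,

$$\|h\|_{[q]}^2\gtrsim q^j\|h\|_2^2\qquad(h\in V). \tag{12}$$

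Put $R^2=\min\{\mu_k,\sigma^2J/(10n)\}$. The $L^2$ ball of radius $R$ in $V$ lies in $\mathcal B$ and contains $2^J$ points at mutual distance at least $R/2$. The Kullback–Leibler divergences between the corresponding sample laws are at most $2nR^2/\sigma^2\le J/5$. Fano's inequality and (12) give $\mathcal R_{[q]}(\hat f)\gtrsim q^jR^2\asymp\psi_{k,j}$. ∎

**Proof of (ii).** By (i), only degrees $1\le k\le M$ remain. We may assume that the risk is finite, which forces $\sum_i\mathbb E\|w_i\|_2^2<\infty$.

Let $\Omega=\{\|\hat S\|\le2\}$ and $\bar\eta^2=\sigma^2/(2n\omega_k)$. For $h_T\in\mathcal B$, set $\bar T=T+\bar\eta\Pi Z$. Independently draw the inputs conditioned on $\Omega$, and set

$$y_i=h_{\bar T}(x_i)+\xi_i,\qquad\xi\sim N(0,\sigma^2I-\bar\eta^2\mathbf H\mathbf H^\top).$$

The covariance is positive semidefinite on $\Omega$. The sample has the law of the regression model with target $h_T$, conditioned on $\Omega$.

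Define $\Lambda h=\mathbb E[\sum_ih(x_i)w_i\mid\Omega]$ for $h\in\mathcal Y_k$. Then $\mathbb E[\hat f\mid\bar T]=\Lambda h_{\bar T}$. By Jensen's inequality and (11),

$$\sup_{h_T\in\mathcal B}\mathbb E\|\Lambda h_{\bar T}-h_T\|_{[q]}^2\le2\mathcal R_{[q]}(\hat f).$$

The left side is convex in $\Lambda$ and is unchanged when $\Lambda$ is conjugated by a rotation. Averaging over rotations, we may therefore take $\Lambda=c\,\mathrm{Id}$.

At $T=0$, Lemma 4.2 bounds the left side below by a constant times
$$c^2\bar\eta^2qd^{-k}\,\mathbb E\|\Pi Z\|_F^2\asymp c^2qd^k/n.$$
Jensen's inequality and (12) with $j=k$ also bound it below by a constant times $(1-c)^2(q/d)^k$. Since $\max\{|c|,|1-c|\}\ge1/2$, the claim follows. ∎

**Proof of (iii).** Suppose that such an estimator exists. Each term of (6) and (8) is of the order of a power of $d$, and (i) rules out $\psi_{\rm poly}\asymp\psi_{\rm stat}$. Hence $\psi_{\rm poly}\asymp\chi_k$ for some fixed $3\le k\le M$.

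Let $\ell$ be the odd member of $\{k,k+1\}$. Fix $0<\delta<\min\{1/4,\alpha/2,1-\alpha,\varepsilon/(2k+5)\}$ and put

$$s=d^{-\delta}\sqrt{q/d},\qquad\beta^2=d^{-5\delta}\min\Big\{1,\frac{d^{3k/2}}n\min\{1,\sqrt d/q\}^{k-2}\Big\},\qquad\tau=\beta s^k.$$

Then $\tau^2=d^{-(2k+5)\delta}\chi_k$, so

$$\mathcal R_{[q]}(\hat f)=o(\tau^2). \tag{13}$$

We construct a test that contradicts Hypothesis T. It tilts the hidden spike towards a known direction $w$, simulates a regression sample and evaluates $\hat f$ at $w$. The distributional formulas in Steps 1–3 describe the spiked case. Under the null, their signal terms vanish.

*Step 1: a weak estimate of the spike.* With a fresh Gaussian tensor $Z'$, form $Y^\pm=(Y\pm Z')/\sqrt2$. These two tensors have independent standard noise and the same signal $\lambda v^{\otimes\ell}$, where $\lambda=d^{\ell/4-\delta}/\sqrt2$.

Trace out $(\ell-1)/2$ pairs of indices of $Y^+$ and divide by $d^{(\ell-1)/4}$. The result is $z=d^{1/4-\delta}v/\sqrt2+N(0,I_d)$. Put

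$$\hat v=z/|z|,\qquad c_0=d^{-1/4-\delta}/\sqrt2,\qquad\vartheta=\langle\hat v,v\rangle/c_0.$$

Then $\vartheta\to1$ in probability. By rotation invariance, $\vartheta$ is independent of $v$. Contracting $\ell-k$ indices of $Y^-$ with $\hat v$ gives

$$Y'=\lambda'\vartheta^{\ell-k}v^{\otimes k}+Z'',\qquad\lambda'=\lambda c_0^{\ell-k}\ge d^{k/4-2\delta}/2,$$

where $Z''$ is standard Gaussian and independent of $(v,\hat v)$.

*Step 2: tilting the spike.* Draw independent $g,g'\sim N(0,I_d/d)$ and put $w=g/|g|$. Define $A_0=|g'|I$, $A_1=(s/c_0)g\hat v^\top$, and

$$\mathcal L=\sum A_{i_1}\otimes\cdots\otimes A_{i_k},$$

where the sum runs over all $i\in\{0,1\}^k$ with at least two zeros. Since $(s/c_0)^2=2q/\sqrt d$, with probability tending to one

$$\|\mathcal L\|^2\lesssim\max\{1,q/\sqrt d\}^{k-2}. \tag{14}$$

For the analysis, set $a=A_0v$, $b=A_1v=s\vartheta g$ and $u=a+b$. Given $\vartheta$, the vectors $a$ and $g$ are independent $N(0,I_d/d)$. Moreover,

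$$\mathcal Lv^{\otimes k}=u^{\otimes k}-\Delta,\qquad\|\Delta\|_F\le|b|^k+k|a||b|^{k-1}. \tag{15}$$

Define $f=\beta\vartheta^{\ell-k}h_{\Pi u^{\otimes k}}$ and $f'=\beta\vartheta^{\ell-k}h_{\Pi(u^{\otimes k}-\Delta)}$.

*Step 3: the regression sample.* Draw $x_1,\dots,x_n\sim\rho$ and form the vector $(\beta/\lambda')\mathbf H\mathcal LY'$. Given $(v,\hat v,g,g')$ and the inputs, it is Gaussian with mean $(f'(x_i))_i$. Its covariance $\Gamma=(\beta/\lambda')^2\mathbf H\mathcal L\mathcal L^\top\mathbf H^\top$ is known to the test. By (11) and (14), with probability tending to one

$$\|\Gamma\|\lesssim\frac{d^{3k/2-5\delta}}n\cdot d^{-k/2+4\delta}\cdot nd^{-k}=d^{-\delta}.$$

If $\Gamma\preceq\sigma^2I$, add independent $N(0,\sigma^2I-\Gamma)$ noise to obtain the responses, run the estimator, and reject the null when $|\hat f(w)|>\tau/2$. If $\Gamma\not\preceq\sigma^2I$, accept the null.

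Up to $o(1)$ in total variation, the sample $D$ follows the regression model with target $f'$, conditionally on $(v,\hat v,g,g')$. Under the null the target is zero. We analyze the test under these exact laws.

*Step 4: the null case.* Here $w\sim\rho$ is independent of $\hat f$. By (4) and (13), $\mathbb E\hat f(w)^2=o(\tau^2)$. The test therefore accepts with probability tending to one.

*Step 5: the spiked case.* We prove three claims.

First, $f(w)=\tau(1+o_P(1))$. Indeed, $s\to0$ and $s\sqrt d\to\infty$. Thus $|u|\to1$ in probability, and
$$\langle u,w\rangle=s\vartheta|g|+\langle a,w\rangle=s(1+o_P(1)).$$
Lemma C.3 gives the claim.

Second, $\|\hat f-f\|_{[q]}=o_P(\tau)$. By (9), $\|f'\|_{\mathcal H}=O_P(\beta)=o_P(1)$. Hence (13) gives $\|\hat f-f'\|_{[q]}=o_P(\tau)$. By Lemma 4.2 and (15),

$$\|f-f'\|_{[q]}=O_P\big(\beta(q/d)^{k/2}s^{k-1}\big)=O_P\big(\tau d^\delta(q/d)^{(k-1)/2}\big).$$

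This is $o_P(\tau)$, since $k\ge3$ and $\delta<1-\alpha$.

Third, the event $E=\{|\hat f(w)-f(w)|>\|\hat f-f\|_{[q]}\}$ has probability $o(1)$. Condition on a value $\vartheta\in[1/2,2]$, and let $\mathbb P$ be the law of $(u,g,D)$ and the seed.

Define a second law $\mathbb P^\circ$ as follows. The vectors $u$ and $g$ keep their marginals but are independent. Given them, $D$ follows the model with target $f$, and the seed is independent. Since $f$ depends only on $u$, the point $w$ is uniform and independent of $(f,\hat f)$ under $\mathbb P^\circ$. Thus $\mathbb P^\circ(E)\le e^{-q}$ by (4).

The chain rule, the Gaussian formula for the mutual information of $u$ and $g$, and (15) give

$$\mathrm{KL}(\mathbb P\|\mathbb P^\circ)=\frac d2\log(1+s^2\vartheta^2)+\frac n{2\sigma^2}\mathbb E\|f-f'\|_2^2\lesssim ds^2+n\beta^2d^{-k}s^{2k-2}.$$

We have $n\beta^2d^{-k}\le d(d/q)^{k-2}$ and $s^2\le q/d$. The divergence is therefore $O(ds^2)=O(qd^{-2\delta})$. By data processing,
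$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P^\circ)+\log2}q\to0,$$
uniformly in $\vartheta\in[1/2,2]$.

The three claims give $\hat f(w)=\tau(1+o_P(1))$. The test rejects with probability tending to one, which contradicts Hypothesis T. ∎

### A.2 Proof of Theorem 3.2

Take $\hat f=\bar y+\sum_{k=1}^M\hat h_k$, where $\bar y$ is the mean response. Its variance is at most $(\sigma^2+\kappa)/n$. Lemma 4.1 therefore gives

$$\mathbb E\|\hat f-f_\star\|_q^2\lesssim\psi_{\rm stat}+\sum_{k=1}^M\mathbb E\|\hat h_k-P_kf_\star\|_q^2.$$

By the same lemma, the choice $\hat h_k=0$ contributes $O((q/d)^k)$.

**Proof of (i).** Use Theorem 4.4(b) at each degree. ∎

**Proof of (ii).** At each degree, use whichever of zero and Theorem 4.4(a) has the smaller bound. This proves the first assertion.

Now let $\gamma>1$ and $t=d^{m+1/4}$. The definition of $m$ gives $n\ge d^{m+1}$ and
$$\psi_{\rm lin}\gtrsim qd^m/n+(q/d)^{m+1}.$$
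Work in $\mathcal H$. Put $\Sigma=\mathbb E\hat\Sigma$, $P=P_{\le m}$, $Q=P_{>m}$ and $B=P\hat\Sigma Q$. Let $A=P\hat\Sigma P$, acting on the range of $P$. Lemma 4.1 with $q=2$ gives $\|Q\Sigma\|\lesssim d^{-(m+1)}$.

Apply Lemma C.1, with $u=\log n$, to the two vectors
$$\Sigma^{-1/2}PK_x\qquad\text{and}\qquad\Sigma^{-1/2}PK_x+d^{(m+1)/2}QK_x.$$
Their squared norms are constant in $x$, of orders $d^m$ and $d^{m+1}$. Their second-moment operators are $P$ and $P+d^{m+1}Q\Sigma$. When $m=0$, the first application is unnecessary because $A=P\Sigma$. Reading off the blocks, we obtain with probability at least $1-2/n$

$$A\succeq\tfrac12P\Sigma,\qquad\|A^{-1/2}B\|\lesssim\frac{\log d}{\sqrt n},\qquad\|Q\hat\Sigma Q\|\lesssim\frac{\log d}{d^{m+1}}. \tag{16}$$

Write $f_t-f_\star=V-b(t)$, where $b(s)=e^{-s\hat\Sigma}f_\star$ and $V=\varphi_t(\hat\Sigma)n^{-1}\sum_i\epsilon_iK_{x_i}$. First assume (16).

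*Variance.* Given the inputs, $V(x)$ is centered Gaussian with variance
$$\frac{\sigma^2}n\|\hat\Sigma^{1/2}\varphi_t(\hat\Sigma)K_x\|_{\mathcal H}^2.$$
Put $z=A^{-1}PK_x$ and $z'=QK_x-B^*z$. Then $K_x=\hat\Sigma z+z'$ and $z'=Qz'$. By (16), $\langle z,Az\rangle\lesssim d^m$ and $\|z'\|_{\mathcal H}\lesssim1$. Since $s\varphi_t(s)\le1$ and $\varphi_t\le t$,

$$\|\hat\Sigma^{1/2}\varphi_t(\hat\Sigma)K_x\|_{\mathcal H}^2\lesssim\langle z,Az\rangle+t^2\|Q\hat\Sigma Q\|\lesssim d^m.$$

Gaussian moments, Fubini's theorem and Jensen's inequality bound the conditional mean of $\|V\|_q^2$ by $Cqd^m/n$.

*Bias.* Since $\|b(s)\|_{\mathcal H}\le1$, Lemma 4.1 gives $\|Qb(t)\|_q^2\lesssim(q/d)^{m+1}$. Solving $(Pb)'=-APb-Bb$ yields

$$A^{1/2}Pb(t)=A^{1/2}e^{-tA}Pf_\star-\int_0^tAe^{-sA}(A^{-1/2}B)\,b(t-s)\,ds.$$

The first term has norm $O(e^{-cd^{1/4}})$, because $A\succeq cd^{-m}P$. For the second, use $\|Ae^{-sA}\|\le\min\{\kappa,1/s\}$. Thus
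$$\|Pb(t)\|_2^2\le2\|A^{1/2}Pb(t)\|_{\mathcal H}^2\lesssim(\log d)^4/n.$$
By Lemma 4.1, $\|Pb(t)\|_q^2\lesssim q^m(\log d)^4/n$. This is $O(qd^m/n)$ if $m\ge1$. If $m=0$, it is $O(1/d)$ because $\gamma>1$.

Finally, for any inputs, $|b(t)|\le\sqrt\kappa$ and the variance of $V(x)$ is at most $\sigma^2\kappa t/n\le\sigma^2\kappa$. The event on which (16) fails therefore contributes $O(q/n)$. ∎

**Proof of (iii).** If $n\ge d^{2k}$, use Theorem 4.4(a), whose bound is then $\psi_{k,1}$. This covers $k=1$.

Otherwise $qd^{-k}=\psi_{k,1}$. Use whichever of zero, (c) and (d) has the smallest bound. The contribution is $O(\psi_{\rm stat}+\chi_k)$. For $k=2$, the formula for $\chi_k$ equals $\psi_{2,2}$, so only $k\ge3$ adds to $\psi_{\rm stat}$. ∎

## B Proof of Results in Section 4

### B.1 Proof of Lemma 4.1

Write a standard Gaussian vector as $G=rx$, with $r=|G|$ independent of $x\sim\rho$. A homogeneous harmonic polynomial $h$ of degree $k$ lies in the $k$th Wiener chaos. Hypercontractivity [28] gives $\|h(G)\|_q\le(q-1)^{k/2}\|h(G)\|_2$. Since $h(G)=r^kh(x)$ and $\|r^k\|_q\ge\|r^k\|_2$, the first assertion follows.

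Let $k>m$ and $b_k=\mu_kN_k$. We have $N_k\ge\binom{d+k-2}k\ge((d-1)/k)^k$. Hence, for $h\in\mathcal Y_k$,

$$\|h\|_q^2\le b_k\min\{1,q^k/N_k\}\|h\|_{\mathcal H}^2\le b_k\Big(\frac{qk}{d-1}\Big)^{m+1}\|h\|_{\mathcal H}^2.$$

Let $L_k$ be the Gegenbauer polynomials normalized by $L_k(1)=1$, so that $\Phi=\sum_kb_kL_k$. The kernel $\langle x,x'\rangle^j$ is positive semidefinite with unit diagonal. Thus $t^j$ is a convex combination of $L_0,\dots,L_j$, and
$$\sum_kk^{m+1}b_k\le\sum_jj^{m+1}a_j.$$
The right side is finite by Assumption 1. The triangle and Cauchy–Schwarz inequalities over $k>m$ finish the proof. ∎

### B.2 Proof of Lemma 4.2

Let $G_1,\dots,G_k$ be independent standard Gaussian vectors and write $T(\mathbf G)=\langle T,G_1\otimes\cdots\otimes G_k\rangle$. Theorem 1 of [14] states that, for $s\ge2$,
$$\|T(\mathbf G)\|_s\asymp\sum_{\mathcal P}s^{|\mathcal P|/2}\|T\|_{\mathcal P},$$
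with constants depending only on $k$.

With $r$ and $x$ as above and fresh standard Gaussian vectors $G'_i$, we may realize the $G_i$ as

$$G_i=\frac{rx}{\sqrt k}+G_i'-\frac1k\sum_{l=1}^kG_l'. \tag{17}$$

Expand $T(\mathbf G)$ and apply Wick's formula. Each term involving the $G_i'$ has conditional mean zero or a multiple of a trace of $T$. Since $T$ is traceless,

$$\mathbb E[T(\mathbf G)\mid r,x]=k^{-k/2}r^kh_T(x). \tag{18}$$

Conversely, polarization with independent random signs $\varepsilon_i$ gives
$$k!\,T(\mathbf G)=\mathbb E_\varepsilon\Big[\varepsilon_1\cdots\varepsilon_k\,h_T\Big(\sum_i\varepsilon_iG_i\Big)\Big].$$
Jensen's inequality in these two identities shows that
$$\|T(\mathbf G)\|_s\asymp\|r^k\|_s\|h_T\|_s\asymp d^{k/2}\|h_T\|_s\qquad(2\le s\le2d).$$
This proves the formula for $\|h_T\|_q$.

It also gives $\|h_T\|_{2s}\lesssim\|h_T\|_s$ for $2\le s\le d$. The Paley–Zygmund inequality for $|h_T|^s$ then yields $\rho(|h_T|\ge\|h_T\|_s/2)\ge e^{-Cs}$ for some $C\ge1$. If $q\ge2C$, take $s=q/C$ to get $\|h_T\|_{[q]}\ge\|h_T\|_s/2\gtrsim\|h_T\|_q$. If $q<2C$, use $\|h_T\|_{[q]}\ge\|h_T\|_2\gtrsim\|h_T\|_q$. The reverse inequality is (4). ∎

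### B.3 Proof of Lemma 4.3

We have
$$n\sqrt{\omega_k}\,W=\sum_i\big(f_\star(x_i)\phi_i-\mathbb E[f_\star(x_i)\phi_i]\big)+\sum_i\epsilon_i\phi_i.$$
Let $\Xi=(n\sqrt{\omega_k})^{-1}\sum_ig_i\phi_i$, with independent standard Gaussians $g_i$. To the first sum apply symmetrization, the contraction principle with $|f_\star|\le\sqrt\kappa$, and the comparison of Rademacher with Gaussian sums [23, Chapters 4 and 6]. This gives
$$\|\nu(W)\|_s\le(\sqrt{2\pi\kappa}+\sigma)\|\nu(\Xi)\|_s.$$

Given the inputs, $\Xi$ is Gaussian with covariance $\hat S/(n\omega_k)$. Adding an independent Gaussian tensor raises this covariance to $\|\hat S\|I/(n\omega_k)$. By Jensen's inequality, doing so can only increase $\mathbb E\nu(\Xi)^s$. Now use (11). ∎

### B.4 Proof of Theorem 4.4

We need the following lemma, proved at the end of this subsection.

**Lemma B.1.** *For each partition $\mathcal P$ with $j$ parts, there is a norm $\nu_{\mathcal P}$, computable to any prescribed precision in polynomial time, such that*
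$$\|\cdot\|_{\mathcal P}\le\nu_{\mathcal P}\le\|\cdot\|_F,\qquad\mathbb E\nu_{\mathcal P}(Z)^2\lesssim d^{\max\{k-j+1,\,k/2\}}.$$

**Proof of (a).** Take $\hat h=h_{\tilde T}$ and apply Lemma 4.3 to $\nu(A)=\|h_{\Pi A}\|_q$. Each $h_{\Pi Z}(x)$ is centered Gaussian with variance at most one. Hence $\mathbb E\nu(Z)^2\le q$. ∎

**Proof of (b) and (c).** Suppose that norms $\nu_{\mathcal P}\ge\|\cdot\|_{\mathcal P}$ satisfy $\mathbb E\nu_{\mathcal P}(Z)^2\lesssim D_{\mathcal P}$. Put $\nu=\max_{\mathcal P}\nu_{\mathcal P}/\sqrt{D_{\mathcal P}}$. Let $\hat T$ minimize $\nu(S-\tilde T)$ over $\{S\in\mathcal T_k:\|S\|_F\le C_0\}$, up to an additive error $\eta$.

Since $T$ is feasible, $\nu(\hat T-T)\le2\nu(W)+\eta$ and $\|\hat T-T\|_F\le2C_0$. Lemma 4.3 gives $\mathbb E\|\hat T-T\|_{\mathcal P}^2\lesssim\min\{1,\eta^2D_{\mathcal P}\}$. By Lemma 4.2,

$$\mathbb E\|h_{\hat T}-h_T\|_q^2\lesssim\max_{\mathcal P}q^{|\mathcal P|}\min\{d^{-k},D_{\mathcal P}/n\}.$$

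For (b), take $\nu_{\mathcal P}=\|\cdot\|_{\mathcal P}$. No part has more than $k-|\mathcal P|+1$ elements, so Lemma C.2 allows $D_{\mathcal P}=d^{k-|\mathcal P|+1}$.

For (c), use Lemma B.1. The objective is then convex, Lipschitz and efficiently computable on a Euclidean ball. The ellipsoid method [25] finds $\hat T$ in polynomial time. ∎

**Proof of (d).** For $2\le s\le k$, let $\mathcal P_s=\{\{1,\dots,s-1\},\{s\},\dots,\{k\}\}$. Apply Lemmas 4.3 and C.2 with moments of order $d$, followed by Markov's inequality. For a suitable constant $C_1$, with probability at least $1-ke^{-d}$,

$$\|W\|_{\mathcal P_s}\le C_1\eta d^{(s-1)/2}\qquad(2\le s\le k). \tag{19}$$

*The recursion.* Given $\mathbf G=(G_1,\dots,G_k)$, let $T_s$ and $\tilde T_s$ be the contractions of $T$ and $\tilde T$ with $G_{s+1},\dots,G_k$ in their last $k-s$ indices. View a tensor of order $s$ as a $d^{s-1}\times d$ matrix, and set
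$$\tau_s=C_1\eta d^{(s-1)/2}\prod_{i>s}|G_i|.$$

Start from $U_k=0$. For $s=k,\dots,2$, let $\hat T_s$ be the Frobenius projection of $U_s$ onto $\{A:\|A-\tilde T_s\|\le\tau_s\}$, and put $U_{s-1}=\hat T_sG_s$. Each projection takes one singular value decomposition. The output is $F(\mathbf G)=\langle U_1,G_1\rangle$.

*Its error.* Fix a sample satisfying (19), and let the $G_i$ be independent standard Gaussians. By (19), $T_s$ lies in the convex set onto which we project. With $E_s=\hat T_s-T_s$ and $R_s=\|U_s-T_s\|_F$, it follows that

$$\|E_s\|_F\le R_s,\qquad\|E_s\|\le2\tau_s,\qquad R_{s-1}=|E_sG_s|.$$

The matrix $E_s$ is independent of $G_s$. By Gaussian concentration, the conditional $L^q$ norm of $|E_sG_s|$ is at most $\|E_s\|_F+C\sqrt q\|E_s\|$. Also $\|\tau_s\|_q\lesssim\eta d^{(k-1)/2}$, since $q\le d$. Therefore

$$\|R_{s-1}\|_q\le\|R_s\|_q+C\sqrt q\,\eta d^{(k-1)/2}.$$

Starting from $R_k\le C_0$ and finally integrating over $G_1$, we obtain

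$$\|F(\mathbf G)-T(\mathbf G)\|_q\le\sqrt q\|R_1\|_q\lesssim\sqrt q+q\eta d^{(k-1)/2}. \tag{20}$$

*The estimator.* The seed consists of $L=d^k$ independent copies of $(r,G_1',\dots,G_k')$. For a point $x$, formula (17) turns them into tuples $\mathbf G^1(x),\dots,\mathbf G^L(x)$. Put $\pi_k=k^{-k/2}\mathbb Er^k\asymp d^{k/2}$ and

$$\check h(x)=\frac1{L\pi_k}\sum_{l=1}^LF(\mathbf G^l(x)).$$

Take $L^q$ norms jointly over the seed and $x\sim\rho$. By (20), replacing $F$ by $T$ changes $\check h$ by $O(\sqrt q\,d^{-k/2}+q\eta/\sqrt d)$.

Given $x$, the variables $T(\mathbf G^l(x))/\pi_k$ are independent, and by (18) their mean is $h_T(x)$. By the Marcinkiewicz–Zygmund inequality, their average differs from $h_T$ in $L^q$ by at most
$$C\sqrt{q/L}\,\|T(\mathbf G)\|_q/\pi_k\lesssim\sqrt q\,d^{-k/2}.$$
Here we used $\|T(\mathbf G)\|_q\lesssim q^{k/2}\lesssim\pi_k$. Jensen's inequality now bounds the mean of $\|\check h-h_T\|_q^2$ over the seed by $C(qd^{-k}+q^2d^{k-1}/n)$.

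Let $\hat h$ be $\check h$ clipped to $[-\sqrt\kappa,\sqrt\kappa]$. Clipping does not increase the error, and samples violating (19) contribute at most $4\kappa ke^{-d}$. ∎

**Proof of Lemma B.1.** If $j=1$, use the Frobenius norm. For $j\ge2$, we first merge the parts into two groups, each with at most $\max\{k-j+1,\lceil k/2\rceil\}$ elements. We use Katona's circle argument [26].

Lay the parts consecutively around $\mathbb Z_k$, producing $j$ cut points. Let $t$ be the largest circular distance between two cuts. Suppose $t<\lfloor k/2\rfloor$, and place one cut at $0$. The others lie in the $t$ pairs $\{i,i-t-1\}$, $1\le i\le t$. Each pair contains at most one cut, so $j\le t+1$. Hence $t\ge\min\{j-1,\lfloor k/2\rfloor\}$ in all cases, and two cuts at distance $t$ give the required groups.

If $k$ is even or $j\le(k+1)/2$, take the operator norm of the matrix defined by these two groups. Lemma C.2 gives the bound.

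There remains the case $k=2m+1$ and $j\ge m+2$. Some part is then a singleton. By the argument above, the other parts merge into two groups of size $m$. View a tensor $A$ as $d$ matrices $A_i$ of size $D\times D$, where $D=d^m$. Define the semidefinite program

$$\nu_{\mathcal P}(A)^2=\max\Big\{\sum_i\mathrm{vec}(A_i)^\top Q\,\mathrm{vec}(A_i):\ Q\succeq0,\ \operatorname{tr}Q=1,\ Q_{ab,a'b'}=Q_{ab',a'b}\Big\}.$$

The function $\nu_{\mathcal P}$ is a supremum of seminorms, each at most $\|\cdot\|_F$. For unit vectors $u,v$, the matrix $Q=(u\otimes v)(u\otimes v)^\top$ is feasible, so $\nu_{\mathcal P}\ge\|\cdot\|_{\mathcal P}$. Exchanging $b$ and $b'$ in the objective gives
$$\nu_{\mathcal P}(A)^2\le\Big\|\sum_iA_i\otimes A_i^\top\Big\|.$$

Put $\mathcal A(U,V)=\sum_iU_i\otimes V_i^\top$. The matrix $\mathbb E\mathcal A(Z,Z)$ is $d$ times a permutation matrix. Let $Z'$ be an independent copy of $Z$, and set $U=(Z+Z')/\sqrt2$ and $V=(Z-Z')/\sqrt2$. Then $\mathcal A(Z,Z)-\mathcal A(Z',Z')=\mathcal A(U,V)+\mathcal A(V,U)$. By Jensen's inequality,

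$$\mathbb E\nu_{\mathcal P}(Z)^2\le d+2\mathbb E\|X\|,\qquad X=\sum_iU_i\otimes V_i.$$

We bound $\|X\|$ by a trace-moment argument in the style of [27]. For $\mathbf i\in[d]^{2D}$, let
$$\mathsf m(\mathbf i)=\mathbb E\operatorname{tr}(U_{i_1}U_{i_2}^\top\cdots U_{i_{2D-1}}U_{i_{2D}}^\top).$$
Wick's formula writes $\mathsf m(\mathbf i)$ as a sum of nonnegative weights, one for each pairing on whose pairs $\mathbf i$ is constant. These weights do not depend on $\mathbf i$. Their sum over all pairings is
$$\mathsf m_0=\mathbb E\operatorname{tr}\big[(U_1U_1^\top)^D\big]\le D(CD)^D.$$
Thus $\mathsf m(\mathbf i)\le\mathsf m_0$ and $\sum_{\mathbf i}\mathsf m(\mathbf i)=d^D\mathsf m_0$. Consequently,

$$\mathbb E\|X\|^{2D}\le\mathbb E\operatorname{tr}\big[(XX^\top)^D\big]=\sum_{\mathbf i}\mathsf m(\mathbf i)^2\le d^D\mathsf m_0^2.$$

Hence $\mathbb E\|X\|\lesssim\sqrt d\,D=d^{k/2}$. ∎

## C Assisting Lemmas

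**Lemma C.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|^2=B$ almost surely. Suppose that $S=\mathbb E\xi_1\otimes\xi_1$ satisfies $1\le\|S\|\le C'\le B/2$. For $u\ge1$, put $\theta=B(u+\log B)/n$. With probability at least $1-e^{-u}$,*
$$\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-S\Big\|\le C(\sqrt\theta+\theta),$$
*where $C$ depends only on $C'$.*

*Proof.* Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le B$, and let $V=\sum_i\mathbb EX_i^2$. By [22, Theorem 3.1 and Section 3.2], whenever $t^2\ge\|V\|+Bt/3$,

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le14\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Bt/3}\Big).$$

For $X_i=\xi_i\otimes\xi_i-S$, the operator $V=n(BS-S^2)$ lies between $nBS/2$ and $nBS$. Hence $\|V\|\le C'nB$ and $\operatorname{tr}V/\|V\|\le2B$. Take $t=Cn(\sqrt\theta+\theta)$. ∎

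**Lemma C.2.** *If the largest part of $\mathcal P$ has $b$ elements, then $(\mathbb E\|Z\|_{\mathcal P}^d)^{1/d}\lesssim d^{b/2}$.*

*Proof.* Restrict each $U_l$ in the definition of $\|Z\|_{\mathcal P}$ to a $1/(2k)$-net of its unit sphere. This loses at most a factor two and leaves a maximum of at most $\exp(Cd^b)$ standard Gaussians. Thus $\mathbb P(\|Z\|_{\mathcal P}>C\sqrt{d^b+u})\le e^{-u}$ for $u>0$. Integrating this bound proves the claim. ∎

**Lemma C.3.** *Let $u,w$ be unit vectors and $t=\langle u,w\rangle$. For fixed $k$, if $dt^2\to\infty$, then $h_{\Pi u^{\otimes k}}(w)=t^k(1+o(1))$.*

*Proof.* Put $\theta_0=1$ and
$$\theta_{l+1}=-\theta_l\frac{(k-2l)(k-2l-1)}{(2l+2)(d+2k-2l-4)}.$$
Direct differentiation shows that $\sum_{l\le k/2}\theta_l|x|^{2l}\langle u,x\rangle^{k-2l}$ is harmonic. It differs from $\langle u,x\rangle^k$ by a polynomial divisible by $|x|^2$, whose coefficient tensor is orthogonal to $\mathcal T_k$. It therefore equals $h_{\Pi u^{\otimes k}}$. Since $|\theta_l|\lesssim d^{-l}$, the claim follows. ∎
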